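\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Dist}{\mathfrak D}
\newcommand{\Area}{\mathcal A}

\begin{document}
\title{Dimension reduction by Hamiltonian flows:\\ a bi-Lipschitz extension theorem for symplectic maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dynamical dimension reduction embeds data by flowing it into a subspace. We determine which embeddings of low-dimensional data can be produced by a Hamiltonian flow of bounded distortion. A bi-Lipschitz symplectomorphism changes the symplectic area of a polygon by at most a constant times the sum of its squared side lengths. We prove that, for a bi-Lipschitz map on a finite $(A,s)$-homogeneous subset of $\R^{2n}$ with $s<n-\frac12$, this is the only obstruction. A map satisfying the area condition extends to a Hamiltonian diffeomorphism whose bi-Lipschitz constant depends only on $A$, $s$ and the constants of the map, and not on $n$, the number of points or their spacing. The statement fails at $s=n$, so the range is optimal for integer $s$. Infinite sets are covered by passing to the limit. As an application, every $L$-bi-Lipschitz embedding of finitely many positions in $\R^n$ into $\R^k$, $k<n$, is realized up to a translation by an autonomous Hamiltonian flow on phase space, with distortion bounded in terms of $k$ and $L$.
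\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}
In the \emph{dynamical dimension reduction} (DDR) model of Yoon and Osting \cite{YO}, an autonomous vector field carries a data set toward a linear subspace. The flow followed by a projection is the encoder, and the reversed flow is the decoder. Yoon and Osting show that if the data reaches the subspace exactly, then the encoder is bi-Lipschitz on the data. Among their future directions is the use of Hamiltonian or symplectic dynamics. This is a natural requirement when the data consists of states of a mechanical system \cite{PM}.

Our \emph{goal} is a converse to their estimate within the Hamiltonian class. Given a good embedding of the data, is there a Hamiltonian flow that produces it and is well conditioned on all of phase space? Interpolation alone is easy, since any finite configuration can be moved to any other of the same size \cite{Boothby}. The difficulty is to keep the distortion bounded as the sample grows.

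\subsubsection*{Motivating example}
Write $z=(q,p)\in\R^{2n}$ and $\omega(z,z')=q\cdot p'-p\cdot q'$. A closed polygon $\mathbf x=(x_0,\dots,x_m)$, $x_m=x_0$, has symplectic area
\[
\Area(\mathbf x)=\frac12\sum_{i=1}^m\omega(x_{i-1},x_i).
\]
Let $f$ be the restriction of an $L$-bi-Lipschitz symplectomorphism of $\R^{2n}$. The symplectomorphism preserves the area of the polygon but bends its sides. Straightening them again gives (Lemma~\ref{l:action})
\begin{equation}\label{e:area}
|\Area(f(\mathbf x))-\Area(\mathbf x)|\le\frac{L^2}4\sum_{i=1}^m|x_i-x_{i-1}|^2 .
\end{equation}
Now take a regular $N$-gon in the $(q_1,p_1)$-plane, and let $f$ send its vertices isometrically into the $(q_1,q_2)$-plane. The image has area zero, so \eqref{e:area} forces $L^2\ge\cot(\pi/N)$. Thus even an isometric embedding of one-dimensional data may require distortion of order $\sqrt N$.

\subsubsection*{Our framework}
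For $K\subset\R^{2n}$ and $f\colon K\to\R^{2n}$, define the \emph{symplectic distortion} $\Dist(f)$ as the least $L\ge1$ such that
\[
L^{-1}|x-y|\le|f(x)-f(y)|\le L|x-y|,\qquad x,y\in K,
\]
and \eqref{e:area} holds for all closed polygons with vertices in $K$. We call $K$ \emph{$(A,s)$-homogeneous} if every $r$-separated subset of $K$ lying in a ball of radius $R\ge r$ has at most $A(R/r)^s$ points. This is the quantitative form of Assouad dimension. An $L$-bi-Lipschitz image of a subset of $\R^k$ is $(A,k)$-homogeneous with $A=A(k,L)$.

\begin{thm}\label{t:main}
For $s\ge0$ and $A,L\ge1$ there is a constant $C=C(s,A,L)$ with the following property. Let $n>s+\frac12$, let $K\subset\R^{2n}$ be finite and $(A,s)$-homogeneous, and let $f\colon K\to\R^{2n}$ satisfy $\Dist(f)\le L$. Then $f$ extends to a $C$-bi-Lipschitz Hamiltonian diffeomorphism $F$ of $\R^{2n}$. If $K\cup f(K)\subset B(0,R)$, then $F$ can be chosen to be the identity outside $B(0,CR)$.

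Conversely, the restriction of an $L$-bi-Lipschitz symplectomorphism of $\R^{2n}$ to any set has symplectic distortion at most $L$.
\end{thm}

In this range of dimensions, distances and areas of polygons therefore decide whether a Hamiltonian interpolant of bounded distortion exists. No finer symplectic invariant is needed.

\subsubsection*{Overview of results}
Section~\ref{s:background} reviews related work and rewrites \eqref{e:area} in terms of an action function. Theorem~\ref{t:main} is proved in Section~\ref{s:proof}. In Section~\ref{s:properties} we pass to infinite sets (Theorem~\ref{t:infinite}) and construct autonomous Hamiltonian DDR models with zero residual, including polynomial ones (Theorem~\ref{t:ddr}). We then verify the area condition for several kinds of data (Theorem~\ref{t:data}). For instance, every bi-Lipschitz embedded line in $\R^{2n}$, $n\ge2$, is straightened by a bi-Lipschitz symplectic homeomorphism. Section~\ref{s:examples} shows that Theorem~\ref{t:main} is false for $s=n$. We do not settle the range $n-\frac12\le s<n$; this and other limitations are discussed in Section~\ref{s:disc}.

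\section{Background and related work}\label{s:background}

\subsection{Interpolation by flows}
Liu, L\"u and Zuazua \cite{LLZ} prove that, in dimension at least two, autonomous fields from any sufficiently rich linear class interpolate every finite injective correspondence. Their quantitative bounds grow with the number of points and the aspect ratio of the data. Symplectic networks \cite{SympNets} approximate a given symplectic map. Theorem~\ref{t:main} addresses the earlier question of whether the data is consistent with any well-conditioned symplectic map.

\subsection{Bi-Lipschitz extension}
Bi-Lipschitz maps can always be extended if the target dimension may increase; see David and Semmes \cite[Proposition 17.1]{DS} and, in the context of dimension reduction, Mahabadi, Makarychev, Makarychev and Razenshteyn \cite{MMMR}. Without extra dimensions, Tukia \cite{Tukia} treated arcs and circles in the plane. Birbrair, Fernandes and Jelonek \cite{BFJ} showed that semialgebraic bi-Lipschitz embeddings of closed $k$-dimensional semialgebraic sets extend to $\R^d$ when $d\ge2k+2$. Their extensions are built from shears and preserve volume. None of these results concerns a symplectic form.

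\subsection{Symplectic flexibility}
For smooth submanifolds below the Lagrangian dimension, flexibility goes back to Gromov's $h$-principles \cite{Gromov,EM}. The closest quantitative results we know are those of Buhovsky and Opshtein for discs \cite{BO} and of Buhovsky, Humili\`ere and Seyfaddini for curves \cite{BHS}. They control the $C^0$ size of a Hamiltonian isotopy between smooth objects. Here the set has no smoothness, and it is the derivative that is controlled.

Our proof borrows several ideas. Correcting a map and its inverse in turn is the method of the complement theorems in shape theory \cite{Chapman,GS}. Lemma~\ref{l:partition} is a one-scale version of the classical fact that a generic map of a $k$-dimensional compact set to $\R^k$ has totally disconnected fibers; compare the Lipschitz light maps of \cite{CK}. Lemma~\ref{l:straighten} uses shears, as \cite{BFJ} does, except that ours are multivalued.

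\subsection{Lifted maps and the action}
Let $\theta=\frac12\omega(z,dz)$, so that $d\theta=\omega$. A \emph{lifted map} on $U\subset\R^{2n}$ is a pair $\hat g=(g,S)$ with $g\colon U\to\R^{2n}$ and $S\colon U\to\R$. We compose and invert lifted maps by letting them act as
\[
\hat g(x,w)=(g(x),w+S(x)),\qquad (x,w)\in U\times\R .
\]
This is the familiar lift to the Heisenberg group. A smooth lifted map is \emph{exact} if $g^*\theta-\theta=dS$. In that case $g$ is symplectic and $\|(Dg)^{-1}\|=\|Dg\|$. Writing $g=(Q,P)$ and $Z=S-\frac12Q\cdot P$, exactness becomes
\begin{equation}\label{e:exact}
dZ+P\cdot dQ+\theta=0 .
\end{equation}
The \emph{lifted translations} $(z,w)\mapsto(z+b,\,w+\frac12\omega(b,z)+c)$ are exact and affine. Composition with them, on either side, preserves the values of
\[
E_{\hat g}(x,y)=S(y)-S(x)-\tfrac12\omega(g(x),g(y))+\tfrac12\omega(x,y).
\]
If $\gamma$ is a curve of length $\ell$ from $z$ to $z'$, then
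\begin{equation}\label{e:chord}
\Big|\int_\gamma\theta-\tfrac12\omega(z,z')\Big|=\Big|\tfrac12\int\omega(\gamma-z,\dot\gamma)\Big|\le\frac{\ell^2}4 .
\end{equation}

\begin{lem}\label{l:action}
A map $f\colon K\to\R^{2n}$ satisfies \eqref{e:area} for all closed polygons in $K$ if and only if it has a lift $\hat f$ with $|E_{\hat f}(x,y)|\le\frac{L^2}4|x-y|^2$ on $K\times K$. Every $L$-Lipschitz symplectomorphism of $\R^{2n}$ has such a lift.
\end{lem}
\begin{proof}
The sum of $E_{\hat f}$ over the sides of $\mathbf x$ is $\Area(\mathbf x)-\Area(f(\mathbf x))$, which gives one implication. For the other we use Rockafellar's construction of a potential \cite{Rock}. By \eqref{e:area}, the cost
\[
c(x,y)=\tfrac{L^2}4|x-y|^2+\tfrac12\omega(f(x),f(y))-\tfrac12\omega(x,y)
\]
has nonnegative sum along closed chains. Let $S(y)$ be the infimal cost of a chain from a fixed point $x_0$ to $y$. It is finite, being at least $-c(y,x_0)$, and $S(y)-S(x)\le c(x,y)$. This is the upper bound for $E_{\hat f}$, and the lower bound follows by antisymmetry.

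Finally, a symplectomorphism $g$ of $\R^{2n}$ has an exact lift, and $S(y)-S(x)=\int_{g([x,y])}\theta-\frac12\omega(x,y)$. Apply \eqref{e:chord}.
\end{proof}

This proves the converse part of Theorem~\ref{t:main}. It also shows that, for $N$ points, the inequality $\Dist(f)\le L$ can be tested in $O(N^3)$ operations by searching for a negative cycle.

We define Hamiltonian fields by $dH=\omega(X_H,\cdot)$. For a smooth family $\hat g_t$ of exact maps, differentiating $g_t^*\theta-\theta=dS_t$ in $t$ shows that
\begin{equation}\label{e:generator}
G_t=\partial_tS_t-\tfrac12\omega(g_t,\partial_tg_t)\qquad\text{satisfies}\qquad dG_t=\omega(\partial_tg_t,Dg_t\,\cdot).
\end{equation}
The values of $G_t$ are unchanged by composition with fixed lifted translations. The flow $u_t$ of a Hamiltonian $H$ is always lifted by requiring $S_0=0$ and $G_t=H\circ u_t$; this lift is exact.

\section{The extension theorem}\label{s:proof}
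We first work at a single scale (Sections~\ref{ss:setting}--\ref{ss:charts}) and then combine the scales (Section~\ref{ss:scales}). At one scale, we construct only the position variables $Q$ of a symplectic map. These can be deformed over long distances with no area constraint. The momenta are supplied afterwards, and this is where the area condition enters.

\subsection{Setting}\label{ss:setting}
\begin{assum}\label{a:K}
The set $K\subset\R^{2n}$ is finite, nonempty and $(A,s)$-homogeneous, with $s<n-\frac12$. We put $e=\lfloor s\rfloor$, so that $e\le n-1$.
\end{assum}

Write $K_\rho$ for the open $\rho$-neighborhood of $K$. A positive constant is \emph{controlled} if it depends only on $A$, $s$, $L$ and the bounds in the hypotheses of the statement at hand. In particular it does not depend on $n$ or on the cardinality of $K$. All maps are defined on some $K_\rho$ with $\rho\le1$ controlled, and $\rho$ may be smaller in a conclusion than in the hypothesis. A smooth map is \emph{tame} if, for each $j\ge0$, its $j$-th derivative has controlled operator norm. Here derivatives in the parameters $t,\tau\in[0,1]$ are included, whereas $D$ and $d$ act on the space variable only.

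An \emph{$r$-net} is a maximal $r$-separated subset. If $r$ and $R$ are controlled, greedy coloring splits an $r$-net of $K$ into a controlled number of $R$-separated classes. All cutoffs are made from radial functions, so their bounds do not depend on $n$. We concatenate finitely many paths without comment, reparametrizing time to keep them smooth.

\subsubsection*{Fibrations}
A \emph{path of fibrations} is a smooth family of submersions $Q_t\colon K_\rho\to\R^n$ with Lagrangian fibers, such that $DQ_t$ and its right inverse
\[
DQ_t^+=DQ_t^{\mathsf T}(DQ_tDQ_t^{\mathsf T})^{-1}
\]
are tame. We then write $Q_0\sim Q_1$. The path is \emph{short} if $\partial_tQ_t$ is tame as well. Even if the path is not short, $Q_t(x)-Q_t(x_0)$ is tame on $B(x_0,\rho)$ for $x_0\in K$. The coordinate projection $q$ is a fibration.

\subsubsection*{Controlled lifted maps}
To \emph{recenter} $\hat g$ at $x\in K$ is to replace it by $T'\hat gT$, where $T$ is a lifted translation by $x$ and $T'$ is the lifted translation for which the result fixes $(0,0)$. A family $\hat g_t$ is \emph{controlled} if, for each $x\in K$, the translations that recenter $\hat g_0$ make $(g_t,S_t)$ tame on $[0,1]\times B(0,\rho)$. A lifted map $\hat g'$ is \emph{close} to $\hat g$ if, for each $x\in K$, the translations that recenter $\hat g$ give $T'\hat g'T(0,0)$ a controlled norm.

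Closeness is symmetric and transitive, up to a change of constants. The recenterings of a controlled map at two points of $K$ less than $\rho$ apart differ by lifted translations with controlled coefficients. Since lifted translations are affine, recentering commutes with convex combinations of pairs $(g,S)$, even with variable weights.

\subsubsection*{Adjustments}
An \emph{adjustment} is a controlled family $\hat u_{t,\tau}$ of exact lifted diffeomorphisms of $\R^{2n}$, with $\hat u_{t,0}=\id$, that moves points by less than $\rho/2$. We write $u_t=u_{t,1}$. If $Q_t$ is a path of fibrations, so is $Q_t\circ u_t$ on $K_{\rho/2}$, and $Q_t\circ u_t-Q_t$ is tame. For fixed $t$, the parameter $\tau$ joins the two fibrations by a short path. Likewise, if $\hat g_t$ is controlled and exact, then so is $\hat g_t\hat u_{t,\tau}$, and it is close to $\hat g_t$.

\subsection{Conjugate variables and partitions of unity}
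We begin with a quantitative form of the Carath\'eodory--Jacobi--Lie theorem.

\begin{lem}\label{l:darboux}
Let $Q_t$ be a path of fibrations, and translate so that a given point of $K$ is the origin. There are tame $P_t,Z_t$ satisfying \eqref{e:exact} on $B(0,\sigma)$, where $\sigma\le\rho$ depends only on $\rho$ and the bounds for $DQ_t^+$ and $D^2Q_t$.
\end{lem}
\begin{proof}
Let $\Pi_t$ be the orthogonal projection onto $\ker DQ_t(0)$, and put
\[
\Xi_t(x)=DQ_t(0)^+\big(Q_t(x)-Q_t(0)\big)+\Pi_tx .
\]
Since $D\Xi_t(0)=I$, the map $\Xi_t$ has a tame inverse on a ball whose radius depends only on the stated quantities. This inverse sends slices parallel to the range of $\Pi_t$ into fibers of $Q_t$. Let $-Z_t(x)$ be the integral of $\theta$ along
\[
\tau\mapsto\Xi_t^{-1}\big((I-\Pi_t)\Xi_t(x)+\tau\,\Pi_t\Xi_t(x)\big),\qquad 0\le\tau\le1 .
\]
The form $\theta$ is closed on each fiber, so $dZ_t+\theta$ vanishes on $\ker DQ_t$ by the Poincar\'e lemma. Thus \eqref{e:exact} holds with $P_t=-(dZ_t+\theta)\,DQ_t^+$.
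\end{proof}

All our adjustments are compositions of the following \emph{pushes}. Let $g_t$ be symplectic on a ball centered at $x_0\in K$, with $Dg_t$ tame. Let $\chi$ be a tame cutoff supported in the ball, and let $v\in\R^{2n}$ with $|v|\le\varepsilon$. Let $u_{t,\tau}$ be the time-$\tau$ flow of the Hamiltonian
\[
\chi(x)\,\omega\big(v,g_t(x)-g_t(x_0)\big).
\]
Each derivative of $u_{t,\tau}-\id$ is $O(\varepsilon)$, with a controlled constant. Where $\chi\equiv1$, the Hamiltonian field $X$ satisfies $Dg_tX=v$. Hence
\begin{equation}\label{e:push}
g_t\circ u_t=g_t+v
\end{equation}
at each point whose $C\varepsilon$-neighborhood lies in $\{\chi=1\}$. Any number of pushes with disjoint supports can be performed at once.

The next lemma is the main tool. Its functions depend locally on only $e$ of the position variables, and yet they have small support in phase space.

\begin{lem}\label{l:partition}
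Let $Q_t$ be a path of fibrations and let $I\subset\{1,\dots,n\}$ have $e$ elements. There are an adjustment $u$, a controlled $\rho'$, and a partition of unity $\{\psi_\nu\}$ on $[0,1]\times K_{\rho'}$ such that, with $\tilde Q_t=Q_t\circ u_t$:
\begin{enumerate}
\item the $\psi_\nu$ are tame and their supports have controlled overlap;
\item $\psi_\nu$ vanishes outside a ball $B(x_\nu,\sigma)$, with $x_\nu\in K$ and $\sigma\le\rho/2$, on which Lemma~\ref{l:darboux} applies to $\tilde Q_t$;
\item at each point, $d\psi_\nu$ is a linear combination of the $d\tilde Q_{t,i}$, $i\in I$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\sigma$ be the radius in Lemma~\ref{l:darboux} for the domain $K_{\rho/2}$ and for bounds exceeding those of $Q_t$ by one. All pushes below are taken so small that these bounds remain valid. Fix a $\sigma/4$-net $\{x_\alpha\}$ of $K$ and an integer $\ell$ with $\ell(e+1-s)>e+1$.

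\emph{Step 1: separating spheres.} We find $u$, a controlled $\eta$, and radii $r_{\alpha,1},\dots,r_{\alpha,\ell}\in(\sigma/2,\sigma)$ with the following property. For all $\alpha$, all $t$ and all $w\in\R^I$, there is $j$ such that
\begin{equation}\label{e:spheres}
|\tilde Q_{t,I}(y)-w|>\eta\quad\text{for all }y\in K\text{ with }\big||y-x_\alpha|-r_{\alpha,j}\big|\le\eta .
\end{equation}

First consider one index $\alpha$ and a small controlled $\varepsilon$. Divide $\{\sigma/2<|x-x_\alpha|<\sigma\}$ into $\ell$ shells of equal width. By Lemma~\ref{l:darboux} and \eqref{e:push}, pushes supported in the shells add arbitrary vectors $v_j\in\R^I$, $|v_j|\le\varepsilon$, to $Q_{t,I}$ on the middle halves of the shells.

Let $\eta$ be small. An $\eta$-net of $K\cap B(x_\alpha,\sigma)$ has at most $C\eta^{-s}$ points. By averaging, there is a radius $r_{\alpha,j}$ in the middle third of the $j$-th shell whose sphere is within $2\eta$ of at most $C\eta^{1-s}$ net points. Suppose that \eqref{e:spheres} fails for every $j$, for some $t$ and $w$. Then there are such net points $y_1,\dots,y_\ell$, one for each sphere, and $t'\in\eta\mathbb Z\cap[0,1]$, with
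\[
|v_j-v_1+Q_{t',I}(y_j)-Q_{t',I}(y_1)|\le C\eta,\qquad j=2,\dots,\ell .
\]
For independent $v_j$, uniform in the $\varepsilon$-ball of $\R^I$, this event has probability at most
\[
C\,\eta^{-1}\,\eta^{\ell(1-s)}(\eta/\varepsilon)^{e(\ell-1)}=C\varepsilon^{-e(\ell-1)}\,\eta^{\ell(e+1-s)-e-1}.
\]
This is less than one for a controlled $\eta$, so a good choice of the $v_j$ exists. If $e=0$, the count simply says that some sphere is at distance more than $\eta$ from $K$.

Now split the net $\{x_\alpha\}$ into a controlled number of $2\sigma$-separated classes. Treat all indices in one class simultaneously, and treat the classes in succession, each time using the fibration obtained so far. Choose the successive values of $\varepsilon$ so small that later pushes use up at most half of each margin already obtained in \eqref{e:spheres}. Since the number of classes is controlled, the composition is an adjustment, and the smallest margin $\eta$ is controlled.

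\emph{Step 2: the partition.} Let $\kappa\ge0$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\rho'$ be a small controlled multiple of $\eta$. Let $(t_\nu,y_\nu)$ run through the product of $\rho'$-nets of $[0,1]$ and of $K$. For each $\nu$, choose $\alpha$ with $|y_\nu-x_\alpha|\le\sigma/4$, and then choose $j$ as in \eqref{e:spheres} for $t=t_\nu$ and $w=\tilde Q_{t_\nu,I}(y_\nu)$. Put $x_\nu=x_\alpha$ and
\[
\zeta_\nu(t,x)=\kappa\Big(\frac{|t-t_\nu|}{\rho'}\Big)\,\kappa\Big(\frac{4|\tilde Q_{t,I}(x)-\tilde Q_{t,I}(y_\nu)|}{\eta}\Big)\,\mathbf 1_{\{|x-x_\alpha|<r_{\alpha,j}\}} .
\]
Suppose that $|t-t_\nu|\le2\rho'$ and that $x\in K_{\rho'}$ is within $\eta/2$ of the sphere. Then $|\tilde Q_{t,I}(x)-\tilde Q_{t,I}(y_\nu)|>\eta-C\rho'>\eta/2$, so the second factor vanishes. The indicator therefore creates no discontinuity, and $\zeta_\nu$ is tame on $[0,1]\times K_{\rho'}$.

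Moreover, $\zeta_\nu=1$ when $|t-t_\nu|\le\rho'$ and $|x-y_\nu|\le2\rho'$. Hence $\sum_\nu\zeta_\nu\ge1$. Homogeneity controls the overlap, and $\psi_\nu=\zeta_\nu/\sum_\mu\zeta_\mu$ has the required properties.
\end{proof}

\subsection{Prescribing positions and momenta}
\begin{lem}\label{l:straighten}
Let $Q_t$ be a path of fibrations, and let $Y_t\colon K_\rho\to\R^n$ be a smooth family with $DY_t$ tame. There is a path of fibrations $Q'_t$ such that $Q'_t-Y_t$ is tame and $Q'_i\sim Q_i$ for $i=0,1$. If $Q_i-Y_i$ is tame, then $Q_i$ and $Q_i'$ are joined by a short path.
\end{lem}
\begin{proof}
Split $\{1,\dots,n\}$ into $e+1$ nonempty blocks. We correct one block $J$ at a time. Apply Lemma~\ref{l:partition} with a set $I$ disjoint from $J$, and put
\[
\Delta_t=Y_{t,J}-\tilde Q_{t,J},\qquad W_t(x)=\sum_\nu\psi_\nu(t,x)\,\Delta_t(x_\nu).
\]
Then $W_t-\Delta_t=\sum_\nu\psi_\nu\,(\Delta_t(x_\nu)-\Delta_t)$ is tame, because $D\Delta_t$ is tame. In particular $DW_t$ is tame. Regard $W_t$ as $\R^n$-valued, with zero components outside $J$.

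By property (3), $DW_t=M_t\,D\tilde Q_t$, where $M_t=DW_t\,D\tilde Q_t^+$ is tame and has nonzero entries only in rows $J$ and columns $I$. Thus $M_t^2=0$, and $(I+\tau M_t)^{-1}=I-\tau M_t$. It follows that $\tilde Q_t+\tau W_t$ is a two-parameter family of fibrations, with the same kernels as $\tilde Q_t$.

At $\tau=1$, the $J$-component differs from $Y_{t,J}$ by a tame map. The other components have changed only by the adjustment, so earlier blocks remain corrected. At $t=i$, the adjustment and the parameter $\tau$ join the old fibration to the new one. If $Q_i-Y_i$ is tame, then so is $W_i$, and this path is short.
\end{proof}

\begin{lem}\label{l:complete}
Let $\hat\varphi_t$ be a controlled family, not necessarily exact, and let $Q_t$ be a path of fibrations with $Q_t-q\circ\varphi_t$ tame. There are an adjustment $u$ and a controlled exact family $\hat g_t$, close to $\hat\varphi_t$, with $q\circ g_t=Q_t\circ u_t$.
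\end{lem}
\begin{proof}
Apply Lemma~\ref{l:partition} with any $I$. Write $d\psi_\nu=k_\nu\cdot d\tilde Q_t$, where $k_\nu=d\psi_\nu\,D\tilde Q_t^+$ is tame. In the coordinates that recenter $\hat\varphi_0$ at $x_\nu$, the map $\tilde Q_t$ itself is tame on $B(x_\nu,\sigma)$. Lemma~\ref{l:darboux} completes it there to a tame exact family. Undoing the recentering, we obtain solutions $(P_\nu,Z_\nu)$ of \eqref{e:exact} for $\tilde Q_t$ on these balls. Set
\[
Z=\sum_\nu\psi_\nu Z_\nu,\qquad P=\sum_\nu(\psi_\nu P_\nu-Z_\nu k_\nu).
\]
Then
\[
dZ+\theta=\sum_\nu\psi_\nu(dZ_\nu+\theta)+\sum_\nu Z_\nu\,d\psi_\nu=-P\cdot d\tilde Q_t ,
\]
so $(\tilde Q_t,P,Z)$ defines an exact family $\hat g_t$.

Composition with lifted translations adds the same constant to every $P_\nu$ and the same function to every $Z_\nu$. Since $\sum\psi_\nu=1$ and $\sum k_\nu=0$, the construction commutes with such compositions. Now recenter $\hat\varphi_0$ at a point $x\in K$. The indices that matter near $x$ satisfy $|x-x_\nu|<\rho$. Their recenterings differ from the present one by lifted translations with controlled coefficients, so their $P_\nu$ and $Z_\nu$ are tame. Hence $P$ and $Z$ are tame. This says that $\hat g_t$ is controlled and close to $\hat\varphi_t$.
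\end{proof}

\subsection{Charts at one scale}\label{ss:charts}
We next remove double points. This is the only step that needs $s<n-\frac12$ rather than $s<n$.

\begin{lem}\label{l:embed}
Let $\hat g_t$ be a controlled exact family. Suppose that, for a controlled $C$,
\begin{equation}\label{e:coarse}
|g_0(x)-g_0(y)|\ge C^{-1}|x-y|-C,\qquad x,y\in K .
\end{equation}
Then there are an adjustment $u$ and a controlled $\rho'$ such that every $g_t\circ u_t$ is injective on $K_{\rho'}$.
\end{lem}
\begin{proof}
Since $g_t-g_0$ is tame, there is a controlled $R$ such that $|g_t(x)-g_t(y)|\ge2$ whenever $x,y\in K$ and $|x-y|\ge R$. The bounds on $(Dg_t)^{-1}$ and $D^2g_t$ give a controlled $\sigma\le\rho/20$ such that $g_t$ is injective on each $B(x,8\sigma)$, $x\in K$. Both facts survive sufficiently small pushes, with $1$ in place of $2$.

Let $\{x_\alpha\}$ be a $\sigma$-net of $K$. Fix a subspace $U\subset\R^{2n}$ of dimension $\lfloor2s\rfloor+2$. This is possible because $2s<2n-1$, and $\dim U>2s+1$. For one index $\alpha$, the set
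\[
\{g_t(y)-g_t(x):\ t\in[0,1],\ x,y\in K,\ |x-x_\alpha|\le\sigma,\ 3\sigma\le|y-x_\alpha|\le R+1\}
\]
is covered by $C\eta^{-2s-1}$ balls of radius $\eta$. Given a controlled $\varepsilon$, a comparison of volumes in $U$ yields a controlled $\eta$ and a vector $v\in U$, $|v|\le\varepsilon$, at distance at least $\eta$ from this set. Push by $v$, using a cutoff equal to $1$ on $B(x_\alpha,2\sigma)$ and supported in $B(x_\alpha,3\sigma)$. By \eqref{e:push}, the images of all the pairs above become $\eta$-separated.

Do this simultaneously on an $(R+2)$-separated class of the net. Treat the classes in succession with decreasing $\varepsilon$, as in Lemma~\ref{l:partition}. In the end, any $x,y\in K$ with $|x-y|\ge4\sigma$ have images a controlled distance apart, for all $t$. Together with injectivity on the balls $B(x,8\sigma)$, this gives injectivity on a controlled neighborhood of $K$.
\end{proof}

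A \emph{chart} near $K$ is a controlled exact lifted map $\hat g$ such that $g$ is injective on $K_\rho$, satisfies \eqref{e:coarse}, and has $q\circ g\sim q$. The identity is a chart.

\begin{prop}\label{p:exist}
Let $\Dist(f)\le L$, and let $\hat f$ be a lift as in Lemma~\ref{l:action}. There is a chart near $K$ that is close to $\hat f$.
\end{prop}
\begin{proof}
Take a $1$-net $\{x_i\}$ of $K$ and a tame partition of unity $\{\chi_i\}$ on $K_1$, with $\chi_i$ supported in $B(x_i,4)$. Let $T_i$ be the lifted translation that agrees with $\hat f$ at $x_i$. Put $\hat\varphi=\sum_i\chi_iT_i$.

Recenter $\hat f=(f,S)$ at a point of $K$. The net points that matter on $B(0,1)$ have $|x_i|\le5$. For them, $|f(x_i)|\le5L$ and $|S(x_i)|=|E_{\hat f}(0,x_i)|\le25L^2/4$. The corresponding $T_i$ thus have controlled coefficients. Hence $\hat\varphi$ is controlled and close to $\hat f$.

Lemma~\ref{l:straighten}, with $Q_t=q$ and $Y_t=q\circ\varphi$, gives a fibration $Q\sim q$ such that $Q-q\circ\varphi$ is tame. Lemma~\ref{l:complete} then gives a controlled exact family close to $\hat f$. It satisfies \eqref{e:coarse} because $f$ is bi-Lipschitz. Apply Lemma~\ref{l:embed} and take $t=0$. Adjustments preserve the relation $\sim$, so the result is a chart.
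\end{proof}

\begin{prop}\label{p:match}
Let $\hat g^0$ and $\hat g^1$ be close charts near $K$. There are controlled constants $\rho',C$ and a Hamiltonian diffeomorphism $h$ such that
\[
h\circ g^0=g^1\text{ on }K_{\rho'},\qquad \|Dh\|\le C,\qquad \operatorname{supp}h\subset(g^0(K))_C .
\]
\end{prop}
\begin{proof}
\emph{Step 1: an exact path.} Since the charts are close, $\hat\varphi_t=(1-t)\hat g^0+t\hat g^1$ is a controlled family. Put $Y_t=q\circ\varphi_t$; then $\partial_tY_t$ is tame. We have $Y_0\sim q\sim Y_1$, so some path of fibrations joins $Y_0$ to $Y_1$. Apply Lemma~\ref{l:straighten} to this path. The resulting path is short, and so are the paths joining its ends to $Y_0$ and $Y_1$. Concatenating, we get a short path $Q_t$ from $Y_0$ to $Y_1$. In particular $Q_t-Y_t$ is tame.

Let $u$ and $\hat g_t$ be given by Lemma~\ref{l:complete}. For $i=0,1$, the exact maps $\hat g_i$ and $\hat g^i\hat u_i$ are controlled, close, and have the same $q$-component. For fixed $Q$, equation \eqref{e:exact} is affine in $(P,S)$. Linear interpolation therefore joins them by a controlled exact family. The adjustment joins $\hat g^i\hat u_i$ to $\hat g^i$. Altogether, $\hat g^0$ and $\hat g^1$ are joined by a controlled exact family.

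\emph{Step 2: embeddings.} Apply Lemma~\ref{l:embed} to this family. Its new ends are joined to $\hat g^0$ and $\hat g^1$ by the adjustment, and these two paths consist of injective maps on $K_{\rho/2}$. We obtain a controlled exact family from $\hat g^0$ to $\hat g^1$, again denoted by $\hat g_t$, with each $g_t$ injective on a controlled neighborhood $K_{4\rho'}$.

\emph{Step 3: extension.} The function $G_t$ in \eqref{e:generator} is tame, as one sees by recentering. Using a net, choose a tame cutoff $\chi$ that equals $1$ on $K_{\rho'}$ and has compact support in $K_{4\rho'}$. Put $H_t=(\chi G_t)\circ g_t^{-1}$, extended by zero. This Hamiltonian is smooth and has controlled Hessian. It is supported within a controlled distance of $g^0(K)$. By \eqref{e:generator}, $\partial_tg_t=X_{H_t}\circ g_t$ on $K_{\rho'}$. Its time-one map $h$ has the stated properties, by Gronwall's inequality.
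\end{proof}

\subsection{Passing through the scales}\label{ss:scales}
Applying Proposition~\ref{p:match} at every scale gives a composition of arbitrarily many maps. We arrange the composition so that, at each point, the derivative is determined by one chart and at most two corrections.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Put $K'=f(K)$ and choose $R$ with $K\cup K'\subset B(0,R)$. Fix a lift $\hat f$ as in Lemma~\ref{l:action}, with $S$ vanishing at some point of $K$. The set $K'$ is $(A(2L^2)^s,s)$-homogeneous, and $\hat f^{-1}$ satisfies the same estimates as $\hat f$ with $L^2$ in place of $L$. All these hypotheses are invariant under conjugation by the dilations $(z,w)\mapsto(rz,r^2w)$.

For each $r>0$, Proposition~\ref{p:exist} therefore gives exact embeddings $\hat a_r$ on $K_{\rho r}$ and $\hat b_r$ on $K'_{\rho r}$. After rescaling $r$ to $1$, they are charts close to $\hat f$ and $\hat f^{-1}$, with bounds depending only on $s,A,L$. We make two special choices, which obey bounds of the same kind:
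\begin{itemize}
\item $\hat a_R=\id$. This is allowed because $|S|\le CR^2$ on $K$.
\item If $r<R$ and $4r$ is less than all distances between distinct points of $K$ and of $K'$, then near each $x\in K$ we let $\hat a_r$ be the lifted translation that agrees with $\hat f$ at $x$. In this case $a_r=f$ on $K$.
\end{itemize}

\emph{Step 1: refining a chart.} For $r/2\le r'\le r$, Proposition~\ref{p:match} applies to $\hat a_r$ and $\hat a_{r'}$. Composing such steps, we obtain for every $r'\le r$ a Hamiltonian diffeomorphism $h$ with
\begin{equation}\label{e:refine}
h\circ a_r=a_{r'}\text{ on }K_{\rho_1r'},\qquad\operatorname{supp}h\subset K'_{C_1r},\qquad\|Dh\|\le C_1^{1+\log_2(r/r')}.
\end{equation}
The constants $\rho_1\le\rho$ and $C_1$ do not depend on $r/r'$.

\emph{Step 2: switching sides.} Choose a controlled $\Lambda\ge1$ so that $b_r$ maps $B(f(x),\rho r)$ into $B(x,\rho_1\Lambda r)$ for all $x\in K$. We claim that, after rescaling $r$ to $1$, the composition $\hat a_{\Lambda r}\hat b_r$ is a chart near $K'$ that is close to the identity.

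It is exact and injective. In the coordinates that recenter $\hat f$ at $x$, and hence $\hat f^{-1}$ at $f(x)$, both factors are tame. So the composition is controlled and close to the identity, which also gives \eqref{e:coarse}. Finally, precomposing a path from $q\circ a_{\Lambda r}$ to $q$ with the symplectic map $b_r$ shows that
\[
q\circ a_{\Lambda r}\circ b_r\sim q\circ b_r\sim q .
\]
This proves the claim. By Proposition~\ref{p:match}, there is a Hamiltonian diffeomorphism $h'$ with
\begin{equation}\label{e:switch}
h'\circ a_{\Lambda r}\circ b_r=\id\text{ on }K'_{\rho_2r},\qquad\operatorname{supp}h'\subset K'_{C_2r},\qquad\|Dh'\|\le C_2 .
\end{equation}
We choose the constants so that both steps also hold with $(K,a)$ and $(K',b)$ interchanged.

\emph{Step 3: the construction.} Put $c=\min(\rho_1,\rho_2)$ and $C_3=\max(C_1,C_2)$. Fix a controlled $\lambda\le\frac12$ with $\Lambda\lambda\le c$ and $C_3\lambda\le c$, and let $r_j=\lambda^jR$. For even $j$, use \eqref{e:refine} to pass from $r_j$ to $\Lambda r_{j+1}$, and then use \eqref{e:switch} at scale $r_{j+1}$. For odd $j$, do the same with the roles interchanged. This gives Hamiltonian diffeomorphisms $h_j$ with
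\begin{align*}
h_j\circ a_{r_j}\circ b_{r_{j+1}}&=\id\text{ on }K'_{cr_{j+1}},&\operatorname{supp}h_j&\subset K'_{C_3r_j}&&(j\text{ even}),\\
h_j\circ b_{r_j}\circ a_{r_{j+1}}&=\id\text{ on }K_{cr_{j+1}},&\operatorname{supp}h_j&\subset K_{C_3r_j}&&(j\text{ odd}).
\end{align*}
Let $C_4=C_4(s,A,L)\ge1$ bound the first derivatives of all $h_j$, $a_r$ and $b_r$. These maps are symplectic, so $C_4$ also bounds the derivatives of their inverses. Define
\[
F_0=\id,\qquad F_{j+1}=h_j\circ F_j\ \ (j\text{ even}),\qquad F_{j+1}=F_j\circ h_j^{-1}\ \ (j\text{ odd}).
\]
Since $\Lambda\lambda\le c$, we have $b_{r_{j+1}}(K'_{cr_{j+1}})\subset K_{cr_j}$, and symmetrically for $a_{r_{j+1}}$. By induction,
\begin{equation}\label{e:standard}
F_j=a_{r_j}\text{ on }K_{cr_j}\ \ (j\text{ even}),\qquad F_j^{-1}=b_{r_j}\text{ on }K'_{cr_j}\ \ (j\text{ odd}).
\end{equation}
Let $F=F_J$, where $J$ is even and so large that $a_{r_J}=f$ on $K$. Then $F$ is a Hamiltonian diffeomorphism extending $f$, and it is the identity outside $B(0,(1+C_3)R)$.

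\emph{Step 4: the derivative.} Fix $x\in\R^{2n}$. Define points $(x_j,y_j)$ on the graph of $F_j$, with $(x_J,y_J)=(x,F(x))$, by
\[
(x_{j+1},y_{j+1})=(x_j,h_j(y_j))\ \ (j\text{ even}),\qquad(x_{j+1},y_{j+1})=(h_j(x_j),y_j)\ \ (j\text{ odd}).
\]
Call $j$ \emph{inner} if $j=0$, or $j$ is even and $x_j\in K_{cr_j}$, or $j$ is odd and $y_j\in K'_{cr_j}$. Let $m\le J$ be the largest inner index. By \eqref{e:standard}, $\|DF_m(x_m)\|\le C_4$.

Let $m<j\le J-2$. If $j$ is even, then $x_{j+1}=x_j\notin K_{cr_j}$, whereas
\[
\operatorname{supp}h_{j+1}\subset K_{C_3\lambda r_j}\subset K_{cr_j}.
\]
So $h_{j+1}$ is the identity near $x_{j+1}$. If $j$ is odd, the same argument shows that $h_{j+1}$ is the identity near $y_{j+1}$. Hence, after stage $m$, only $h_m$ and $h_{m+1}$ can change the derivative, and $\|DF(x)\|\le C_4^3$. Since $F$ is a symplectic diffeomorphism of $\R^{2n}$, it is $C_4^3$-bi-Lipschitz.
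\end{proof}

\section{Properties of Hamiltonian dimension reduction}\label{s:properties}

\subsection{Infinite data sets}
\begin{thm}\label{t:infinite}
Let $K\subset\R^{2n}$ be any $(A,s)$-homogeneous set with $s<n-\frac12$, and let $\Dist(f)\le L$. Then $f$ extends to a $C(s,A,L)$-bi-Lipschitz homeomorphism $F$ of $\R^{2n}$. It is a locally uniform limit of Hamiltonian diffeomorphisms, and $F^*\omega=\omega$ almost everywhere.
\end{thm}
\begin{proof}
Apply Theorem~\ref{t:main} to increasing finite subsets whose union is dense in $K$. By the Arzel\`a--Ascoli theorem, a subsequence of the extensions $F_m$ converges locally uniformly, together with the inverses. The limit $F$ is a $C$-bi-Lipschitz homeomorphism extending $f$. Since $DF_m\to DF$ weak-$*$, we have $F_m^*\theta\to F^*\theta$ as distributions. Taking exterior derivatives gives $F^*\omega=\omega$.
\end{proof}

\subsection{Autonomous models with zero residual}
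A DDR model with latent space $V$ has zero residual when its time-one map sends the data into $V$. The next theorem provides such a model with an autonomous Hamiltonian field. Part (2) places it in a dictionary of monomials.

\begin{thm}\label{t:ddr}
In the setting of Theorem~\ref{t:main}, suppose that $f(K)$ lies in a linear subspace $V\ne\{0\}$. Then there is $b\in V$ for which the following hold.
\begin{enumerate}
\item There is a smooth time-independent Hamiltonian whose flow $\phi_t$ is complete, is $C^2$-bi-Lipschitz on $\R^{2n}$ for every $t\in\R$, and satisfies $\phi_1=f+b$ on $K$. Here $C$ is the constant of Theorem~\ref{t:main}.
\item For every closed ball $B\supset K$, there is a polynomial time-independent Hamiltonian whose flow exists on $B$ for $0\le t\le1$, is $2C^2$-bi-Lipschitz there, and satisfies $\phi_1=f+b$ on $K$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $F$ be the extension of $f$. Choose $b\in V$ so long that $f(K)+b$ misses the support of $F$. The flow of $H(z)=\omega(b,F(z))$ is
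\[
\phi_t(z)=F^{-1}(F(z)+tb),
\]
which proves (1).

For (2) we approximate $H$ and then correct the endpoints, in the spirit of \cite{LLZ}. Let $K=\{x_1,\dots,x_N\}$ and $y_i=f(x_i)$. Let $B'$ be a closed ball whose interior contains $\phi_t(B)$ for $0\le t\le1$. The map $\Psi$ that sends a Hamiltonian to the time-one images of the $x_i$ is continuously differentiable near $H$ in the space of twice continuously differentiable functions on $B'$. Its derivative at $H$ in the direction $G\circ F$ is
\[
\Big(\int_0^1X_G(y_i+tb)\,dt\Big)_{i=1}^N .
\]
This derivative is onto. Otherwise there would be vectors $c_i$, not all zero, with $\sum_i\int_0^1c_i\cdot\nabla G(y_i+tb)\,dt=0$ for all smooth $G$. Taking complex exponentials for $G$ gives $\sum_i(c_i\cdot\xi)\exp(\sqrt{-1}\,\xi\cdot y_i)=0$ for almost every $\xi$. This is impossible because the $y_i$ are distinct.

Polynomials are dense, so the derivative is an isomorphism on some $2nN$-dimensional space of polynomials. By the implicit function theorem, any polynomial near $H$ can be corrected by a small element of this space so that $\Psi$ takes the value $\Psi(H)$. The resulting flow and its first derivative are as close to those of $\phi_t$ on $B$ as we wish. Since $B$ is convex, (2) follows.
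\end{proof}

In (1), the decoder $\phi_{-1}|_V$ is defined on the whole latent space and is bi-Lipschitz with a constant that does not depend on the sample size.

\subsection{Data that can be flattened}
Identify $\R^k$ with the span of the first $k$ position coordinates, and $\R^{2k}$ with the span of the first $k$ conjugate pairs.

\begin{thm}\label{t:data}
Let $1\le k\le n-1$ and $Y\subset\R^k$. Let $j\colon Y\to\R^{2n}$ be $L$-bi-Lipschitz, and put $K=j(Y)$. Define $f$ in one of the following two situations.
\begin{enumerate}
\item All closed polygons in $K$ satisfy $|\Area(\mathbf x)|\le L^2\sum_i|x_i-x_{i-1}|^2$. Put $f=j^{-1}\colon K\to\R^k$.
\item The map $j$ has an $L$-Lipschitz extension to an open convex set $\Omega\supset Y$, with $j^*\omega=\sum_idy_i\wedge dm_i$ almost everywhere for some $L$-Lipschitz $m\colon\Omega\to\R^k$. Put $f(j(y))=(y,m(y))\in\R^{2k}$.
\end{enumerate}
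Then Theorem~\ref{t:infinite} applies to $f$, and so do Theorems~\ref{t:main} and~\ref{t:ddr} if $Y$ is finite. The constants depend only on $k$ and $L$.
\end{thm}
\begin{proof}
The set $K$ is $(A(k,L),k)$-homogeneous with $k<n-\frac12$, and $f$ is bi-Lipschitz with a constant depending on $L$. It remains to check the area condition. In (1) it is immediate, since polygons in $\R^k$ have area zero.

In (2), put $\gamma(y)=(y,m(y))$. The locally bounded form $\gamma^*\theta-j^*\theta$ is closed on $\Omega$, so it equals $dS$ for a locally Lipschitz $S$. Thus
\[
S(y')-S(y)=\int_{\gamma\circ[y,y']}\theta-\int_{j\circ[y,y']}\theta
\]
for almost every segment $[y,y']$. Both sides are continuous in $(y,y')$, so this holds for every segment. By \eqref{e:chord}, the lift $\hat f=(f,S\circ j^{-1})$ satisfies $|E_{\hat f}(j(y),j(y'))|\le\frac14(1+2L^2)|y-y'|^2$. Lemma~\ref{l:action} completes the proof.
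\end{proof}

The hypotheses hold automatically in three cases.

\subsubsection*{Data at rest}
If $K\subset\R^n\times\{0\}$, all areas vanish and (1) applies. So every $L$-bi-Lipschitz embedding of finitely many positions into $\R^k$, $k<n$, is produced up to a translation by an autonomous Hamiltonian flow on phase space. The data starts and ends with zero momentum, and the distortion depends only on $k$ and $L$.

\subsubsection*{Curves}
If $k=1$, any $L$-Lipschitz extension of $j$ to $\R$ satisfies (2) with $m=0$. So for $n\ge2$, every bi-Lipschitz image of a subset of $\R$ is mapped into a line by a bi-Lipschitz symplectic homeomorphism of $\R^{2n}$.

\subsubsection*{Smooth patches}
If $j$ is defined and has Lipschitz derivative on a bounded open convex set $\Omega\supset Y$, write $j^*\theta=-\sum_im_i\,dy_i$. Then $m$ is Lipschitz and (2) applies, after enlarging $L$. Latent dimension $2k$ suffices for such data.

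\section{Examples at the critical dimension}\label{s:examples}
\begin{thm}\label{t:sharp}
For each $n\ge1$ there are $A\ge1$, a compact $(A,n)$-homogeneous set $K\subset\R^{2n}$, and a map $f$ with $\Dist(f)<\infty$, such that the restrictions of $f$ to finite sets do not have uniformly bi-Lipschitz Hamiltonian extensions. For $n\ge2$, the set $K$ can be a smooth torus.
\end{thm}
\begin{proof}
If such extensions existed, the proof of Theorem~\ref{t:infinite} would give Hamiltonian diffeomorphisms $F_m$ converging locally uniformly to a homeomorphism that extends $f$. We rule this out in two examples.

\emph{Linked spheres.} Let $K$ be the union of disjoint round spheres $S^n$ and $S^{n-1}$ with linking number one. Let $f$ fix the first sphere and translate the second far away. Lift $f$ by a lifted translation on each sphere. Then $E_{\hat f}$ vanishes for pairs on the same sphere. It is bounded for the other pairs, whose distance is bounded below. So $\Dist(f)<\infty$. But no homeomorphism of $\R^{2n}$ unlinks the spheres.

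\emph{Lagrangian tori.} Let $\mathbb T(a_1,\dots,a_n)$ be the product of circles enclosing areas $a_i$ in the planes $(q_i,p_i)$. For $n\ge2$, the vectors $(2,3,\dots,3)$ and $(1,\dots,1)$ are primitive in $\mathbb Z^n$, so they are related by an element of $GL(n,\mathbb Z)$. Hence there is a diffeomorphism
\[
f\colon K=\mathbb T(2,3,\dots,3)\to\mathbb T(1,\dots,1)
\]
preserving the periods of the closed form $\theta$. Then $f^*\theta-\theta=dS$ on $K$. Integrating along shortest arcs of $K$ and using \eqref{e:chord} gives $\Dist(f)<\infty$.

Hofer's displacement energy is invariant under Hamiltonian diffeomorphisms, and for $\mathbb T(a_1,\dots,a_n)$ it equals $\min_ia_i$ \cite{Chekanov}. So $F_m(K)$ has displacement energy $2$. For large $m$, however, its projection to the $(q_1,p_1)$-plane lies in a disc of area $\frac32$, so its displacement energy is at most $\frac32$. This is a contradiction.
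\end{proof}

\section{Discussion}\label{s:disc}
For $(A,s)$-homogeneous data with $s<n-\frac12$, the least distortion of a Hamiltonian interpolant lies between $\Dist(f)$ and $C(s,A,\Dist(f))$. The search for a well-conditioned Hamiltonian DDR model with zero residual thus reduces to a search for a map on the data alone. The condition on that map can be tested by a shortest-path computation.

Several limitations remain. Theorems~\ref{t:main} and~\ref{t:sharp} leave open the range $n-\frac12\le s<n$, where only Lemma~\ref{l:embed} is missing. We have not estimated $C(s,A,L)$, and the successive pushes make it very large. Theorem~\ref{t:ddr} bounds the distortion of the flow maps. It does not bound the Lipschitz constant of the vector field or the degree of the polynomial, and the model need not minimize the kinetic energy used for training in \cite{YO}.

Finally, Theorem~\ref{t:data} needs a hypothesis on the restriction of $\omega$ to the data when $k\ge2$. We do not know whether every $L$-bi-Lipschitz image of a subset of $\R^k$ in $\R^{2n}$ has an embedding into some $\R^{2m}$ for which both $m$ and the symplectic distortion are bounded in terms of $k$ and $L$. By Theorem~\ref{t:main}, for large $n$ this is the only remaining question in flattening all such data by Hamiltonian flows.

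\end{document}
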